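\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Least squares 2-bits quantization from the 1-bit case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Storing each weight or activation of a neural network as $v_1s_1+v_2s_2$, with two signs and two shared scalars, makes inference cheap but introduces an error. Pouransari, Tu and Tuzel described the choice with the least squared error: the signs are those of successive residuals, and the scalars satisfy two conditional mean equations. We give a proof whose only minimization is one completed square. An optimal 2-bits quantization contains three optimal 1-bit quantizations, and the theorem can be read off from them. The proof takes no derivatives, needs no density, and has no separate case for the boundary of the domain. It applies to every minimizer and every distribution with a finite second moment.
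\end{abstract}

%-------------------------------------------------------------------------
\section{Introduction}

Much of the cost of running a neural network comes from inner products. When both factors are short linear combinations of sign vectors, these products reduce to bit operations. It is therefore useful to know which such combination is closest to a given tensor. For two sign vectors, the answer is the main theorem of Pouransari, Tu and Tuzel~\cite{ptt}. The earlier work relevant to its proof falls into three groups.

{\bf Residual binarization}: Rastegari et al.~\cite{xnor} solved the 1-bit problem. Guo et al.~\cite{guo} apply that solution to successive residuals, which is fast but not optimal in general. The proof in~\cite{ptt} also uses it on a residual, to find the second sign. There the first sign comes from a separate inequality. The scalars come from differentiating the error, under the assumption that the optimum is an interior point.

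{\bf Nearest levels and centroids}: Lloyd~\cite{lloyd} and Max~\cite{max} showed that an optimal quantizer rounds to a nearest level, and that each level is the mean of its cell. General distributions are treated in~\cite{gl}. Xu et al.~\cite{xu} used nearest-level rounding to obtain both signs when the scalars are fixed. Combining their rule with the centroid condition is the shortest route to the theorem that we know how to assemble from the literature.

{\bf Splitting by magnitude}: BiLLM~\cite{billm} cuts weights into a small and a large group, and binarizes each group with its own scale. The fact that $v_1s_1+v_2s_2$ is a sign times one of two magnitudes is recorded, for example, in~\cite[Proposition~3]{fidelity}.

None of these ingredients is new here. Our observation is that a 2-bits optimum is an optimal residual binarization and an optimal split binarization at once, and that the equality case of the 1-bit problem then gives the whole theorem.

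\subsection{Main contributions}
\begin{itemize}
\itemsep0em
\item We prove the 2-bits theorem of~\cite{ptt} (Section~\ref{sec:main}). The entire proof, including the 1-bit case, is in Appendices~\ref{app:one} and~\ref{app:two} and relies on no cited result.
\item The argument removes the interior point assumption and covers distributions with atoms, so it applies exactly to a finite tensor. It also shows that the conditional means in the theorem are well defined.
\item For completeness, we check that the minimum is attained and recover the sorting algorithm, the ternary condition (Section~\ref{sec:alg}), and the rank-1 optimality result of~\cite{ptt} (Appendix~\ref{app:rank}).
\end{itemize}

%-------------------------------------------------------------------------
\section{Scaled binary quantization}

Throughout, $x$ is a real random variable with $\E x^2<\infty$. Without this condition every quantization below has infinite error. A {\bf bit} is a random variable on the same probability space with values in $\{-1,1\}$. We set $\sign(0)=1$, and relations between random variables or events are understood almost surely.

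If the space is $\R$ with a distribution $p$ and $x$ is the identity, bits are the measurable functions $\R\to\{-1,1\}$. This is the setting of~\cite{ptt}. If the space is $\{1,\dots,N\}$ with the uniform measure, $x$ is a vector and bits are sign vectors.

\subsection{1-Bit quantization}

The only tool we need is the 1-bit solution of~\cite{xnor}, stated as a property of every minimizer. It is proved in Appendix~\ref{app:one}.

\medskip\noindent
{\bf Lemma.} {\em Let $\E z^2<\infty$. If $(v,s)$ minimizes $\E(z-vs)^2$ over all $v\ge0$ and all bits $s$, then}
\begin{equation}\label{eq:one}
sz=|z| \qquad\text{and}\qquad v=\E|z|.
\end{equation}

The lemma allows $v=0$. This is why the 2-bits problem will need no boundary case.

\subsection{2-Bits quantization}

A 2-bits quantization of $x$ has the form $q=v_1s_1+v_2s_2$, and the least squares problem is
\begin{equation}\label{eq:problem}
\begin{aligned}
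\underset{v_1,v_2,s_1,s_2}{\text{minimize}}\quad & \E(x-v_1s_1-v_2s_2)^2\\
\text{s.t.}\quad & s_1,s_2\text{ are bits},\quad v_1\ge v_2\ge0.
\end{aligned}
\end{equation}
The constraint on the scalars is only a normalization, since minus signs can be absorbed into the bits and the two terms can be swapped. A minimizer of (\ref{eq:problem}) is therefore optimal among all real scalars.

\subsubsection{Foldable quantization}\label{sec:fold}

Let $r=x-v_1s_1$ be the first residual. We call the quantization {\bf foldable} if
\begin{equation}\label{eq:fold}
s_1x=|x| \qquad\text{and}\qquad s_2r=|r|.
\end{equation}
These are the conditions $s_1=\sign(x)$ and $s_2=\sign(r)$ of~\cite{ptt}, except that either sign is allowed at zero. If $x$ has a density, such ties have probability zero and the two definitions agree. In general, (\ref{eq:fold}) gives
\begin{equation}\label{eq:err}
(x-q)^2=(|r|-v_2)^2=\big(\big||x|-v_1\big|-v_2\big)^2,
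\end{equation}
which does not involve the bits. So a foldable minimizer remains a minimizer when its bits are recomputed with the convention $\sign(0)=1$.

\subsubsection{Least squares 2-bits conditions}\label{sec:main}

We can now state the main theorem of~\cite{ptt}, with its degenerate case made explicit.

\medskip\noindent
{\bf Theorem.} {\em Every minimizer of (\ref{eq:problem}) is foldable. Unless $|x|$ is constant, the events $|x|>v_1$ and $|x|\le v_1$ both have positive probability, and}
\begin{align}
v_1&=\tfrac12\Big(\E\big[\,|x|\bigm||x|>v_1\big]+\E\big[\,|x|\bigm||x|\le v_1\big]\Big),\label{eq:v1}\\
v_2&=\tfrac12\Big(\E\big[\,|x|\bigm||x|>v_1\big]-\E\big[\,|x|\bigm||x|\le v_1\big]\Big).\label{eq:v2}
\end{align}

The exception cannot be removed. If $|x|$ is constant, one bit represents $x$ exactly, and for every $v_1$ one of the two conditional means is undefined.

The proof, in Appendix~\ref{app:two}, reads the same error in three ways:
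\begin{equation}\label{eq:three}
x-q=\begin{cases}
r-v_2s_2 & \text{everywhere},\\
x-(v_1+v_2)s_1 & \text{on } A_+=\{s_2=s_1\},\\
x-(v_1-v_2)s_1 & \text{on } A_-=\{s_2=-s_1\}.
\end{cases}
\end{equation}
Each line is the error of a 1-bit quantization whose scalar and bit can be changed freely, so the lemma applies to each. Its conclusions about bits give (\ref{eq:fold}), and its conclusions about scalars give the rest.

\subsubsection{Least squares 2-bits and ternary algorithms}\label{sec:alg}

For a vector $\bm x\in\R^N$ with $N\ge2$, sort the magnitudes of the entries. For $1\le j<N$, let $a_j$ be the mean of the $j$ smallest magnitudes and $b_j$ the mean of the others. Choose $j$ to maximize $ja_j^2+(N-j)b_j^2$, and set
\begin{equation}\label{eq:alg}
v_1=\frac{b_j+a_j}{2},\qquad v_2=\frac{b_j-a_j}{2},\qquad
\bm s_1=\sign(\bm x),\qquad \bm s_2=\sign(\bm x-v_1\bm s_1).
\end{equation}
This is a global minimizer, and with cumulative sums it costs $\mathcal O(N\log N)$ operations, as in~\cite{ptt}. The score is the classical two-group criterion of Fisher~\cite{fisher} and Otsu~\cite{otsu}, applied to the magnitudes.

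Ternary quantization adds the constraint $v_1=v_2=v$. If $\E|x|>0$, every ternary minimizer satisfies
\begin{equation}\label{eq:ternary}
v=\tfrac12\,\E\big[\,|x|\bigm||x|>v\big],
\end{equation}
the condition used by the ternary algorithms of~\cite{hou,ptt}. Appendix~\ref{app:rest} proves both statements.

%-------------------------------------------------------------------------
\section{Comparison with earlier proofs}

Table~\ref{tab:compare} lists what a complete proof has to establish and how each route does it. The calculus in~\cite{ptt} can already be avoided by combining~\cite{xu} with~\cite{lloyd}, so that combination is the stronger baseline.

\begin{table}[htb]
\centering\small
\begin{tabular}{llll}
\hline
Step & Proof in~\cite{ptt} & \cite{xu} with~\cite{lloyd} & This paper\\
\hline\hline
First bit & inequality and sign flip & nearest of four levels & lemma on $A_\pm$\\
Scalars & derivatives, then a $2\times2$ system & centroid condition for $|x|$ & same application\\
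Second bit & 1-bit solution for $r$ & nearest of four levels & lemma on $r$\\
No empty cell & not discussed & move an unused level & same application\\
$v_1=v_2$ or $v_2=0$ & optimum assumed interior & separate cases & no extra step\\
\hline
\end{tabular}
\caption{The arguments used by three proofs of the theorem.}
\label{tab:compare}
\end{table}

The baseline is also elementary, but it uses two optimality principles, one for the bits and one for the scalars. It then needs a further improvement argument to exclude an empty cell. Finally, it must treat coinciding levels separately, because the nearest level then fails to determine the bits. Such optima do occur: for $\bm x=(0,1)$ the only optimal scalars are $v_1=v_2=1/2$. In Appendix~\ref{app:two} a single lemma does all of these jobs.

{\bf Discussion:} The proof works because the two magnitudes $v_1\pm v_2$ can be set independently. With three bits, three scalars $v_1\ge v_2\ge v_3\ge0$ control four magnitudes,
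\[
v_1+v_2+v_3\ \ge\ v_1+v_2-v_3\ \ge\ v_1-v_2+v_3\ \ge\ |v_1-v_2-v_3|,
\]
and foldability can fail. This list shows that $\bm x=(1,3,5,9)$ is represented exactly by the scalars $(4,3,2)$ and by no others. The entry $1=-4+3+2$ then forces $s_1=-1$.

%-------------------------------------------------------------------------
\section{Conclusion}

A least squares 2-bits quantization is a least squares 1-bit quantization on the set where its bits agree and on the set where they differ. Its second term is also one for the first residual. These three facts give the theorem of Pouransari, Tu and Tuzel, for densities and finite tensors alike.

\appendix
%-------------------------------------------------------------------------
\section{Least squares 1-bit quantization}\label{app:one}

This appendix proves the lemma. Put $m=\E|z|$ and $c=\E[sz]$, so that $|c|\le m$. Since $s^2=1$,
\[
\E(z-vs)^2=(\E z^2-m^2)+(m^2-c^2)+(v-c)^2.
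\]
The first term does not depend on $(v,s)$. The other two are nonnegative and vanish at $(m,\sign(z))$, so they vanish at every minimizer. As $v\ge0$, this means $v=c=m$. The nonnegative variable $|z|-sz$ then has mean $m-c=0$, so $sz=|z|$. \done

%-------------------------------------------------------------------------
\section{Least squares 2-bits quantization}\label{app:two}

This appendix proves the theorem. Take any minimizer of (\ref{eq:problem}), with $r$ and $A_\pm$ as in (\ref{eq:three}).

The pair $(v_2,s_2)$ can be replaced by any pair $(v,s)$, so it is an optimal 1-bit quantization of $r$. By the lemma,
\begin{equation}\label{eq:res}
s_2r=|r|,\qquad v_2=\E|r|.
\end{equation}
On either cell $A_\pm$, the pair $(v_1\pm v_2,s_1)$ can also be replaced by any pair $(v,s)$ without changing $q$ on the other cell: use the bits $(s,\pm s)$ on $A_\pm$, and move $v_1\pm v_2$ to $v$ while holding $v_1\mp v_2$ fixed. So for each cell of positive probability, the lemma applied to $x$ under the conditional measure gives
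\begin{equation}\label{eq:cell}
s_1x=|x|\ \text{ on }A_\pm,\qquad v_1\pm v_2=\E\big[\,|x|\bigm|A_\pm\big].
\end{equation}
The first equations in (\ref{eq:res}) and (\ref{eq:cell}) say that every minimizer is foldable.

Where $r=0$ the squared error does not depend on $s_2$, so we may set $s_2=-s_1$ there and still have a minimizer with the same scalars. By (\ref{eq:res}), we now have $s_2=s_1$ exactly when $s_1r>0$. Since $s_1r=|x|-v_1$,
\[
A_+=\{|x|>v_1\},\qquad A_-=\{|x|\le v_1\}.
\]
If one cell has probability zero, then $q=us_1+0\cdot s_2$ for a constant $u\ge0$. Applied to this minimizer, (\ref{eq:res}) reads $0=\E|x-us_1|$, so $|x|$ is constant. Otherwise (\ref{eq:cell}) holds for both cells, and its half-sum and half-difference are (\ref{eq:v1}) and (\ref{eq:v2}). \done

%-------------------------------------------------------------------------
\section{Existence, sorting, and the ternary condition}\label{app:rest}

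This appendix justifies Section~\ref{sec:alg}. None of it is used in the proof of the theorem.

{\bf Existence}: We use the standard compactness argument for quantizers; see~\cite{gl} for general existence results. Define
\[
F(a,b)=\E\min\{(|x|-a)^2,(|x|-b)^2\},\qquad 0\le a\le b\le\infty.
\]
Since $|x-q|\ge\big||x|-|q|\big|$, a quantization with $v_1-v_2=a$ and $v_1+v_2=b$ has error at least $F(a,b)$. Taking $s_1=\sign(x)$ and the nearer of the two magnitudes gives equality. By Fatou's lemma, $F$ is lower semicontinuous on its compact domain, so it attains a minimum. That minimum is at most $F(0,0)<\infty$, which forces $a<\infty$. As $F(a,\infty)=F(a,a)$, we may take $b<\infty$ too. Hence (\ref{eq:problem}) has a minimizer. Restricting to $a=0$ gives a ternary minimizer. \done

{\bf Sorting}: Let candidate $j$ keep the signs of $\bm x$, and replace the $j$ smallest magnitudes by $a_j$ and the others by $b_j$. It is a 2-bits quantization with the scalars in (\ref{eq:alg}), and its total squared error is $\|\bm x\|_2^2-ja_j^2-(N-j)b_j^2$. If all magnitudes are equal, every candidate is exact. Otherwise take a minimizer, and let $j$ count the magnitudes that are at most its $v_1$. The theorem gives $1\le j<N$, $v_1-v_2=a_j$ and $v_1+v_2=b_j$. By (\ref{eq:err}), this minimizer has the same error as candidate $j$. The best candidate is therefore a minimizer. It is foldable by the theorem, so by Section~\ref{sec:fold} its bits may be recomputed as in (\ref{eq:alg}). \done

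{\bf Ternary condition}: The quantization $(\E|x|)\sign(x)$ is ternary and has smaller error than $q=0$, so $q=0$ is not optimal. Given a ternary minimizer with scalar $v$, replace it by $2v\sign(x)$ on $A=\{|x|>v\}$ and by $0$ elsewhere. This rounds $x$ to a nearest point of $\{0,\pm2v\}$, so it is still a minimizer. In particular, $A$ has positive probability. On $A$, the pair $(2v,\sign(x))$ can be replaced by any other pair without leaving the ternary class. The lemma gives $2v=\E\big[\,|x|\bigm|A\big]$, which is (\ref{eq:ternary}). \done

%-------------------------------------------------------------------------
\section{Optimal rank-1 quantization}\label{app:rank}

The remaining optimality result of~\cite{ptt} concerns a nonzero matrix $X$. Write $|X|$ for its entrywise absolute value, $\odot$ for the entrywise product, and $B$ for the leading term of a singular value decomposition of $|X|$. The claim is that $X_1=B$ and $S=\sign(X)$ minimize $\|X-X_1\odot S\|_F$ over rank-1 matrices $X_1$ and sign matrices $S$.

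As in~\cite{ptt}, we use the Eckart--Young theorem~\cite{ey}: the leading term of a singular value decomposition of a matrix is a closest matrix of rank at most one in the Frobenius norm. If $X_1=\bm u\bm w^\top$, then $|X_1\odot S|=|\bm u|\,|\bm w|^\top$ also has rank one. The entrywise reverse triangle inequality, followed by Eckart--Young, gives
\[
\|X-X_1\odot S\|_F\ \ge\ \big\||X|-|\bm u|\,|\bm w|^\top\big\|_F\ \ge\ \big\||X|-B\big\|_F\ =\ \|X-B\odot\sign(X)\|_F,
\]
as claimed. \done

{\small
\begin{thebibliography}{99}

\bibitem{fidelity} Y.~Chen, W.~Zheng, Y.~Yao, T.~Hu, B.~Wang, J.~Guo, W.~Li, J.~Guo, M.~Magno, and H.~Qin. FidelityQ: Preserving predictive fidelity in ultra-low-bit language model quantization. arXiv:2610.14934, 2026.

\bibitem{ey} C.~Eckart and G.~Young. The approximation of one matrix by another of lower rank. {\em Psychometrika}, 1(3):211--218, 1936.

\bibitem{fisher} W.~D. Fisher. On grouping for maximum homogeneity. {\em Journal of the American Statistical Association}, 53(284):789--798, 1958.

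\bibitem{gl} S.~Graf and H.~Luschgy. {\em Foundations of Quantization for Probability Distributions}. Lecture Notes in Mathematics 1730, Springer, 2000.

\bibitem{guo} Y.~Guo, A.~Yao, H.~Zhao, and Y.~Chen. Network sketching: Exploiting binary structure in deep CNNs. In {\em CVPR}, 2017.

\bibitem{hou} L.~Hou and J.~T. Kwok. Loss-aware weight quantization of deep networks. In {\em ICLR}, 2018. arXiv:1802.08635.

\bibitem{billm} W.~Huang, Y.~Liu, H.~Qin, Y.~Li, S.~Zhang, X.~Liu, M.~Magno, and X.~Qi. BiLLM: Pushing the limit of post-training quantization for LLMs. In {\em ICML}, 2024. arXiv:2402.04291.

\bibitem{lloyd} S.~P. Lloyd. Least squares quantization in PCM. {\em IEEE Transactions on Information Theory}, 28(2):129--137, 1982.

\bibitem{max} J.~Max. Quantizing for minimum distortion. {\em IRE Transactions on Information Theory}, 6(1):7--12, 1960.

\bibitem{otsu} N.~Otsu. A threshold selection method from gray-level histograms. {\em IEEE Transactions on Systems, Man, and Cybernetics}, 9(1):62--66, 1979.

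\bibitem{ptt} H.~Pouransari, Z.~Tu, and O.~Tuzel. Least squares binary quantization of neural networks. In {\em CVPR Workshops}, 2020. arXiv:2001.02786.

\bibitem{xnor} M.~Rastegari, V.~Ordonez, J.~Redmon, and A.~Farhadi. XNOR-Net: ImageNet classification using binary convolutional neural networks. In {\em ECCV}, 2016.

\bibitem{xu} C.~Xu, J.~Yao, Z.~Lin, W.~Ou, Y.~Cao, Z.~Wang, and H.~Zha. Alternating multi-bit quantization for recurrent neural networks. In {\em ICLR}, 2018. arXiv:1802.00150.

\end{thebibliography}
}
\end{document}
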